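\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{asu}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\bd}{\partial\Omega}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\Dl}{D_\lambda}
\newcommand{\Ol}{O_\lambda}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[The amplitude threshold for boundary excitation]{The sharp amplitude threshold for boundary excitation in nonlinear acoustics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shape optimization of ultrasound transducers rests on small-data theory for the Westervelt and Kuznetsov equations with Neumann excitation. We determine how small the excitation has to be as the sound diffusivity $b$ tends to zero. For the Westervelt equation, a bound independent of $b$ suffices. For the Kuznetsov equation, the threshold has the exact order $b^{1/3}|\log b|^{2/3}$, on every smooth bounded domain in two or three dimensions and in every $C^N$ norm with $N\ge6$. At $b=0$ the problem is ill-posed at the rest state: excitations tending to zero in $C^\infty$ produce arbitrarily large $H^3$ norms in arbitrarily short times. The cause is the amplification of whispering gallery waves along a focusing transducer. The instability reaches the focal region: above the threshold, difference quotients of the tracking cost with respect to the domain can exceed any prescribed power of $1/b$.
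\end{abstract}
\maketitle

\section{Introduction}
In 1910, Rayleigh gave a wave theory of the whispering gallery, in which sound of high frequency clings to a concave wall in a thin layer \cite{Ray}. The transducers used in high-intensity focused ultrasound (HIFU) are concave walls as well, and they vibrate. We show that, in the Kuznetsov model, this vibration feeds energy into Rayleigh's waves, and that this effect fixes the range of the small-data theory.

We consider the problem
\begin{equation}\label{state}
\begin{aligned}
(1-2k\dot\psi)\ddot\psi-\Delta\psi-b\Delta\dot\psi-2\sigma\nabla\psi\cdot\nabla\dot\psi&=0&&\text{on }Q=\Omega\times(0,T),\\
\partial_n\psi&=g&&\text{on }\Sigma=\bd\times(0,T),\\
\psi(0)=\dot\psi(0)&=0&&\text{on }\Omega,
\end{aligned}
\end{equation}
for the acoustic velocity potential, with the speed of sound scaled to one. Here $\Omega\subset\R^l$, $l\in\{2,3\}$, is a bounded $C^\infty$ domain, $T>0$ and $k,\sigma\in\R$ are fixed, and $b\in[0,1]$ is the sound diffusivity. The case $\sigma=0$ is the Westervelt equation and $\sigma\ne0$ is the Kuznetsov equation.

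For fixed $b>0$, well-posedness with small Neumann data goes back to Kaltenbacher and Lasiecka \cite{KL}. Meliani and Nikoli\'c \cite{MN} proved it for \eqref{state} in the space
\begin{align*}
W=\{\psi\in L^\infty(H^3):\ &\dot\psi\in L^\infty(H^2)\cap L^2(H^3),\\
&\ddot\psi\in L^\infty(L^2)\cap L^2(H^1)\},
\end{align*}
and built a shape calculus on this result; see also \cite{KP,NS} for optimization with the Westervelt equation. The smallness condition in \cite{MN} depends on $b$, which is very small in applications. For homogeneous Dirichlet conditions, Kaltenbacher and Nikoli\'c \cite{KN} showed that both models have a local theory that is uniform in $b\ge0$. One might expect the same for a boundary driven by a transducer.

In this paper, we prove that this is true for the Westervelt equation and false for the Kuznetsov equation, and we find the exact order of the loss. Let $r_N(b)$ be the supremum of all $r$ such that every smooth excitation starting from rest with $\|g\|_{C^N}\le r$ generates a solution with $\|\psi\|_W\le1$. Our main result, Corollary~\ref{cor}, states that for $N\ge6$ and small $b$,
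\begin{equation}\label{main}
r_N(b)\gtrsim1\quad\text{if }\sigma=0,\qquad\quad
r_N(b)\asymp\epsilon_b:=b^{1/3}|\log b|^{2/3}\quad\text{if }\sigma\ne0 .
\end{equation}
Neither the choice of the domain nor additional smoothness of the data changes this order. We also prove that the lossless Kuznetsov problem is ill-posed (Theorem~\ref{th:inviscid}) and that the instability is seen by the tracking cost of \cite{MN} (Theorem~\ref{th:shape}).

Our starting point is the boundary term $2\sigma g\dot p$ in the adjoint problem of \cite{MN}. Its counterpart in the energy identity for a perturbation $u$ of the state is $\int_{\bd}\sigma g\dot u^2$. The usual trace inequality controls this term uniformly in $b$ only for $|g|\lesssim b^{1/2}$. The true balance is different. A whispering gallery wave of frequency $\xi$ fills a layer of width $\xi^{-2/3}$, so it grows at a rate of order $\sigma g\,\xi^{2/3}-b\xi^2$. The maximum over $\xi$ has order $(\sigma g)^{3/2}b^{-1/2}$, which reaches $|\log b|$ when $\sigma g\asymp\epsilon_b$.

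Related effects are known for hyperbolic problems. Oblique derivative problems for the linear wave equation inside a convex domain can be ill-posed; see Ikawa \cite{Ik} and Eskin \cite{Es}. Amplification at weakly stable boundaries, including subsonic inflow, is studied in \cite{MA,CGW}. In \eqref{state} the linearization at rest is the ordinary Neumann problem, and the obliqueness is created by the solution itself. Our stability proof uses a viscous version of Tataru's trace estimate with a loss of one third of a derivative \cite{Ta}, which we prove directly. The instability proof combines the classical Airy ansatz \cite{BB} with Grenier's method of high-order approximate solutions \cite{Gr}. The question of a threshold in terms of the viscosity is borrowed from hydrodynamic stability \cite{BGM}.

The rest of the paper has four parts. Section~\ref{sec:state} treats the state problem below the threshold. In Section~\ref{sec:wg}, we construct amplified whispering gallery waves. Section~\ref{sec:inst} turns them into exact solutions and proves \eqref{main}. Section~\ref{sec:shape} is devoted to the cost functional.

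\subsection*{Notation}
Constants hidden in $\lesssim$ and $\asymp$ never depend on $b$ or on the parameters $\lambda,\delta,\mu$ below. A function is called \emph{causal} if it is $C^\infty$ on $\overline\Omega\times(-\infty,T]$, or on $\bd\times(-\infty,T]$, and vanishes for $t\le0$. The derivatives $\partial^\alpha$ and the $C^N$ norms refer to space and time. We set
\[
\|u(t)\|_j^2=\sum_{|\alpha|\le j}\|\partial^\alpha u(t)\|_{L^2(\Omega)}^2,\qquad \|u\|_{X^j}=\sup_{t\le T}\|u(t)\|_j ,
\]
so that the $X^j$ norm controls the $C^{j-2}$ norm, and the $X^4$ norm controls the $W$ norm. Near the boundary we write $x=y-\varrho\,n(y)$ with $y\in\bd$ and $0\le\varrho\le\varrho_0$. Then $\Delta=\partial_\varrho^2+\Delta_\varrho+O(1)\partial_\varrho$, where $\Delta_\varrho$ is the Laplacian of the parallel surface. We fix $\chi_0\in C_c^\infty([0,\varrho_0))$ equal to one near $0$. Finally, the equation in \eqref{state} reads $\cN(\psi)=0$, where
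\begin{gather*}
\cN(\psi)=\Box_b\psi-B(\psi,\psi),\qquad\Box_b=\partial_t^2-\Delta-b\Delta\partial_t,\\
B(u,v)=\partial_t(k\dot u\dot v+\sigma\nabla u\cdot\nabla v).
\end{gather*}

\section{Analysis of the state problem below the threshold}\label{sec:state}
We first study the linear operator
\[
Pu=a\ddot u-2\beta\cdot\nabla\dot u-\Delta u-b\Delta\dot u .
\]
\begin{asu}\label{asu:coef}
The function $a-1$ and the vector field $\beta$ are causal, $\frac12\le a\le\frac32$, and $\|a\|_{C^1}+\|\beta\|_{C^1}\le M$. We denote by $\varepsilon$ the supremum of $|\beta\cdot n|$ on the boundary.
\end{asu}
We use the classical fact that $Pu=f$, possibly with smooth first-order terms added, has a unique causal solution for causal $f$. This holds with homogeneous Dirichlet conditions, and with homogeneous Neumann conditions if $b>0$ or $\varepsilon=0$. It follows from Galerkin approximation, differentiation in time, and elliptic regularity, as in \cite[Chapter 7]{Ev}. Our task is to track the dependence on $b$.

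\medskip\noindent\textbf{Auxiliary inequality.}
For the next lemma, let the coefficients be defined for all $t\in\R$ with the same bounds, and let $(a,\beta)=(1,0)$ for large $t$. We write $\|\cdot\|$ and $|\cdot|$ for the norms of $L^2(\Omega\times\R)$ and $L^2(\bd\times\R)$. For $\lambda\ge1$, let $\Dl=\partial_t+\lambda$ and
\[
\|u\|_{1,\lambda}^2=\|\Dl u\|^2+\|\nabla u\|^2=\|\dot u\|^2+\lambda^2\|u\|^2+\|\nabla u\|^2 .
\]

\begin{lemma}\label{lem:trace}
Let $0<\delta\le\varrho_0$, $\varepsilon^2\le\delta$, and $\lambda^2\delta\le1$. Let $u$ and $F$ be real, with all derivatives in $L^2(\Omega\times\R)$, and assume that
\[
\Delta u=\Dl(a\Dl u-2\beta\cdot\nabla u+F),\qquad\partial_nu=0.
\]
Then
\[
|u|^2\lesssim\delta^{-1}\|u\|^2+\delta^2\|u\|_{1,\lambda}^2+\delta\|F\|\,\|u\|_{1,\lambda}.
\]
\end{lemma}
\begin{proof}
We regard $u$ as a function of $\varrho\in[0,\delta]$ with values in $L^2(\bd\times\R)$, and write $'=\partial_\varrho$. Let $a_0$ and $\beta_0+\nu n$ be the boundary values of $a$ and $\beta$, with $\beta_0$ tangential. The operator
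\[
Rv=\Delta_0v-\partial_t(a_0\dot v)+\partial_t(\beta_0\cdot\nabla_yv)+\dv_y(\beta_0\dot v)
\]
is symmetric and independent of $\varrho$. Freezing the coefficients at $\varrho=0$ gives
\[
u''+Ru=2\partial_t(\nu u')+\partial_tF_0+\dv_yF_1+F_2,
\]
where, in the layer $0<\varrho<\delta$,
\[
\|F_0\|+\|F_1\|\lesssim\delta\|u\|_{1,\lambda}+\|F\|,\qquad\|F_2\|\lesssim\lambda(\|u\|_{1,\lambda}+\|F\|).
\]
Since $u'(0)=0$, the primitive $w(\varrho)=\int_0^\varrho u$ satisfies $w(0)=0$ and
\[
w''+Rw=H:=2\partial_t\big(\nu(u-u(0))\big)+\int_0^\varrho(\partial_tF_0+\dv_yF_1+F_2).
\]
We apply a Rellich identity to $w$. The function $I=|w'|^2+(Rw,w)$ satisfies
\[
I(0)=|u(0)|^2,\qquad I'=2(H,u),\qquad I=|u(\varrho)|^2+(H,w)-(u',w).
\]
Choose $\zeta\in C_c^\infty(0,\delta)$ with $\int\zeta=1$, $|\zeta|\lesssim\delta^{-1}$, $|\zeta'|\lesssim\delta^{-2}$, and put $\zeta_1(\varrho)=\int_\varrho^\delta\zeta$. Then $I(0)=\int(\zeta I-\zeta_1I')$. After an integration by parts, this becomes
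\[
|u(0)|^2=\int_0^\delta\big(2\zeta|u(\varrho)|^2+\zeta'(u,w)\big)\dd\varrho+\int_0^\delta(H,\,\zeta w-2\zeta_1u)\dd\varrho .
\]
Taking the primitive has norm at most $\delta$ on $L^2(0,\delta)$. Hence the first integral is $\lesssim\delta^{-1}\|u\|^2$. For the same reason, $\zeta w-2\zeta_1u$ has norm $\lesssim\|u\|$, and its first derivatives in $(y,t)$ have norm $\lesssim\|u\|_{1,\lambda}$. Moving $\partial_t$ and $\dv_y$ onto this function, we bound the second integral by a multiple of
\[
\varepsilon\big(\|u\|+\delta^{1/2}|u(0)|\big)\|u\|_{1,\lambda}
+\delta\big(\delta\|u\|_{1,\lambda}+\|F\|\big)\|u\|_{1,\lambda}
+\delta\lambda\big(\|u\|_{1,\lambda}+\|F\|\big)\|u\| .
\]
We have $\varepsilon\le\delta^{1/2}$, $\delta\lambda\le\delta^{1/2}$, and $\lambda\|u\|\le\|u\|_{1,\lambda}$. Young's inequality concludes the proof.
\end{proof}

\noindent\textbf{Linearized equation.}
We work with the weighted energies
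\[
\cE_j(u)^2=\sup_{t\le T}e^{-2\lambda t}\|u(t)\|_j^2+\lambda\int_0^Te^{-2\lambda t}\|u(t)\|_j^2\dd t .
\]
Given a constant $c_*\in(0,1]$, we call $\lambda$ \emph{admissible} in each of the following cases:
\begin{itemize}
\item[(A1)] the boundary condition is Dirichlet, or it is Neumann and $\varepsilon=0$;
\item[(A2)] it is Neumann, $b>0$, and $\varepsilon^2\le c_*b\lambda$;
\item[(A3)] it is Neumann, $0<b\le\lambda^{-8}$, and $\varepsilon\le c_*b^{1/3}\lambda^{2/3}$.
\end{itemize}

\begin{proposition}\label{prop:lin}
Let Assumption~\ref{asu:coef} hold. There are $c_*$ and $\lambda_0$, depending only on $\Omega$ and $M$, such that
\[
\cE_1(u)\lesssim\lambda^{-1}\cE_0(Pu)
\]
for all admissible $\lambda\ge\lambda_0$ and all causal $u$ satisfying the homogeneous boundary condition.
\end{proposition}
\begin{proof}
\textbf{Energy identity.} Let $f=Pu$ and $E=\frac12\int_\Omega(a\dot u^2+|\nabla u|^2+u^2)$. Testing with $\dot u$ gives
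\begin{equation}\label{energy}
\dot E+b\int_\Omega|\nabla\dot u|^2=\int_{\bd}(\beta\cdot n)\dot u^2+\int_\Omega\Big(\big(\tfrac12\dot a-\dv\beta\big)\dot u+u+f\Big)\dot u .
\end{equation}
We multiply by $e^{-2\lambda t}$ and integrate. In case (A1) the boundary term vanishes. In case (A2) the standard inequality $\|v\|_{L^2(\bd)}^2\lesssim\|v\|_{L^2}\|v\|_{H^1}$ bounds it by $\frac b2\int_\Omega|\nabla\dot u|^2+C(1+c_*\lambda)E$. Both cases follow for large $\lambda_0$ and small $c_*$.

In case (A3) we extend the problem to all times. Fix $T'<T$. Compose the coefficients with a smooth function of time that has slope in $[0,1]$, equals $t$ for $t\le T'$, and stays below $T$. Then cut off $a-1$ and $\beta$ on $[T,T+1]$. This does not increase $\varepsilon$ and changes $M$ by at most a fixed factor. Cut off $f$ between $T'$ and $T$ and solve on $\R$. The new solution, still denoted by $u$, is unchanged for $t\le T'$, and its Sobolev norms grow at most linearly in time. It suffices to estimate it and let $T'\to T$.

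Put $v=e^{-\lambda t}u$, $U=\Dl v=e^{-\lambda t}\dot u$, and $\tilde f=e^{-\lambda t}f$. By \eqref{energy},
\begin{equation}\label{energy2}
\cE_1(u)^2+\lambda\|U\|^2+b\|\nabla U\|^2\lesssim\varepsilon|U|^2+\lambda^{-1}\|\tilde f\|^2 .
\end{equation}
With $H=a\Dl U-2\beta\cdot\nabla U$, the equation reads
\begin{equation}\label{conj}
H-\tilde f=\Delta v+b\Delta U .
\end{equation}
We test it with $\Dl U$ and use the identities
\[
(\nabla v,\nabla\Dl U)=2\lambda^2\|\nabla v\|^2-\|\nabla U\|^2,\qquad(\nabla U,\nabla\Dl U)=\lambda\|\nabla U\|^2 .
\]
This yields
\begin{equation}\label{second}
\|U\|_{1,\lambda}\lesssim\|\nabla U\|+\|\tilde f\| .
\end{equation}

\smallskip\noindent\textbf{Estimate of the trace.}
Let $\delta=(b/\lambda)^{1/3}$. Condition (A3) means that $\lambda^3\delta\le1$ and $\varepsilon\le c_*\lambda\delta$. In particular, $\delta\le\varrho_0$ if $\lambda_0$ is large. We claim that
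\begin{equation}\label{trace}
|U|^2\lesssim\delta^{-1}\|U\|^2+\delta^2\|U\|_{1,\lambda}^2+\|\tilde f\|^2 .
\end{equation}
Let $\Pi_\tau$ be the Fourier multiplier in time with symbol $\varphi(\tau\,\cdot)$, where $\varphi\in C_c^\infty(\R)$ is real, even, and equal to one near $0$. Its commutator with a Lipschitz function has norm $O(\tau)$ on $L^2$. With $\tau_1=\lambda\delta^2$ and $\tau_2=\delta^2$, we split
\[
U=U_1+U_2+U_3=\Pi_{\tau_1}U+(\Pi_{\tau_2}-\Pi_{\tau_1})U+(1-\Pi_{\tau_2})U .
\]
By \eqref{conj}, $(1+b\Dl)\Delta U=\Dl(H-\tilde f)$. For $i=1,2$, write $U_i=\Pi U$. Then $U_i$ solves the equation of Lemma~\ref{lem:trace} with
\[
F=[\Pi,a]\Dl U-2[\Pi,\beta]\cdot\nabla U-(1+b\Dl)^{-1}\Pi(b\Dl H+\tilde f).
\]
Since $\lambda\le1/\tau_i$, we have $\|F\|\lesssim(\tau_1+b/\tau_i)\|U\|_{1,\lambda}+\|\tilde f\|$.

For $U_1$, we have $\tau_1+b/\tau_1\le2\delta$, and Lemma~\ref{lem:trace} gives the bound in \eqref{trace}. For $U_2$, we have $\tau_1+b/\tau_2\le2\lambda\delta$ and $\|U_2\|\lesssim\tau_1\|U\|_{1,\lambda}$. We apply the lemma with $\delta/\lambda$ in place of $\delta$, which is allowed because $\varepsilon^2\le\lambda^2\delta^2\le\delta/\lambda$. Since $\lambda\delta^{-1}\tau_1^2=\lambda^3\delta^3\le\delta^2$, the same bound follows. For $U_3$, the standard trace inequality gives $|U_3|^2\lesssim\|U_3\|\|U\|_{1,\lambda}\lesssim\tau_2\|U\|_{1,\lambda}^2$. This proves \eqref{trace}.

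From \eqref{second}, \eqref{trace}, and $\lambda\delta^3=b$, we obtain
\[
\varepsilon|U|^2\lesssim c_*\big(\lambda\|U\|^2+b\|\nabla U\|^2+\lambda^{-1}\|\tilde f\|^2\big).
\]
For small $c_*$, the first two terms are absorbed in \eqref{energy2}.
\end{proof}

\subsection{The nonlinear problem}
The next result corrects an approximate solution without changing its Dirichlet data or, alternatively, its Neumann data. It is used on both sides of the threshold.

\begin{proposition}\label{prop:corr}
There is $\eta>0$, and for each integer $s\ge4$ there are $\lambda_s$ and $C_s$, with the following property. Let $\phi$ be causal with $\|\phi\|_{C^2}\le\eta$, and put $A=1+\|\phi\|_{C^{s+1}}$. Choose one of the two boundary conditions, and let $\lambda\ge\lambda_s$ be admissible for $\varepsilon=\sup_\Sigma|\sigma\partial_n\phi|$. If
\[
\eta':=C_sA^{s-1}e^{\lambda T}\|\cN(\phi)\|_{X^{s-1}}\le\eta,
\]
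then there is a causal $r$ satisfying the homogeneous boundary condition such that $\cN(\phi+r)=0$, $\|r\|_{X^s}\le\eta'$, and $1-2k(\dot\phi+\dot r)\ge\frac12$.
\end{proposition}
\begin{proof}
Let $q(v,u)=2k\dot v\ddot u+2\sigma\nabla v\cdot\nabla\dot u$ and $P_v=\Box_b-q(v,\cdot)$. We have to solve $L_rr=-\cN(\phi)$, where
\[
L_wu=P_{\phi+w}u-q(u,\phi).
\]
Let $w$ and $u$ be causal and satisfy the homogeneous boundary condition, with $\|w\|_{X^s}\le\eta$ and $L_wu=f$. For small $\eta$, the operator $P=P_{\phi+w}$ satisfies Assumption~\ref{asu:coef} with $M=3$. In the Neumann case, $\beta\cdot n=\sigma\partial_n\phi$.

\smallskip\noindent\textbf{Higher-order energy estimate.}
For $|\alpha|\le s-1$, we claim that
\begin{equation}\label{comm}
\|\partial^\alpha f-P\partial^\alpha u\|_{L^2(\Omega)}\lesssim\|u(t)\|_{|\alpha|+1}+A\|u(t)\|_{|\alpha|},
\end{equation}
where the last term is absent if $\alpha=0$. The left-hand side consists of products of a derivative of order $i\ge2$ of $\phi$ or $w$ with a derivative of order $|\alpha|+3-i$ of $u$. For $\phi$ we have $i\le|\alpha|+2$, and we distinguish $i=2$ from $i\ge3$. For $w$ we have $i\le|\alpha|+1$, and we use $H^{s-i}\cdot H^{i-2}\subset L^2$, valid since $s-2>l/2$. This proves \eqref{comm}.

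For large $\lambda_s$, Proposition~\ref{prop:lin} now gives
\begin{equation}\label{low}
\cE_1(u)\lesssim\lambda^{-1}\cE_0(f).
\end{equation}
For $2\le j\le s$, applying it to time derivatives gives
\[
\sum_{i<j}\cE_1(\partial_t^iu)\lesssim\lambda^{-1}\cE_j(u)+A\cE_{j-1}(u)+\|f\|_{X^{j-1}} .
\]

\smallskip\noindent\textbf{Bootstrap argument.}
For $|\alpha|\le j-2$ we write
\[
(1+b\partial_t)\partial^\alpha\Delta u=a\,\partial^\alpha\ddot u-2\beta\cdot\nabla\partial^\alpha\dot u-P\partial^\alpha u .
\]
The inverse of $1+b\partial_t$ is an average over the past, so it does not increase the weighted norms. Let $i\le j-2$. By elliptic regularity and \eqref{comm}, the weighted $H^{j-i}$ norm of $\partial_t^iu$ is bounded by those of $\partial_t^{i+1}u$ in $H^{j-i-1}$ and of $\partial_t^{i+2}u$ in $H^{j-i-2}$, plus $A\cE_{j-1}(u)+\|f\|_{X^{j-2}}$. Downward induction on $i$ gives
\begin{equation}\label{high}
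\cE_j(u)\lesssim\lambda^{-1}\cE_j(u)+A\cE_{j-1}(u)+\|f\|_{X^{j-1}} .
\end{equation}
Hence $\|u\|_{X^s}\le C_sA^{s-1}e^{\lambda T}\|f\|_{X^{s-1}}$.

\smallskip\noindent\textbf{Fixed point.}
Let $r_0=0$ and $L_{r_m}r_{m+1}=-\cN(\phi)$. All iterates satisfy $\|r_m\|_{X^s}\le\eta'$. Moreover,
\[
L_{r_m}(r_{m+1}-r_m)=q(r_m-r_{m-1},r_m).
\]
By \eqref{low}, the differences decrease geometrically in $\cE_1$ if $\lambda_s$ is large. The limit $r$ solves the problem.

To see that $r$ is smooth, suppose that the iterates are bounded in $X^{j-1}$ for some $j>s$. We repeat the proof of \eqref{high} with a new, arbitrarily large $\lambda$, which is admissible by (A1) or (A2). Products with at most $j-1$ derivatives on $w=r_m$ are handled as before, because $j-3\ge2$. The remaining product is bounded by $\|r_m(t)\|_j\|r_{m+1}\|_{C^2}$ and occurs only for $|\alpha|=j-1$, that is, in the energy step. Thus
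\[
\cE_j(r_{m+1})\le C\lambda^{-1}\big(\cE_j(r_{m+1})+\cE_j(r_m)\big)+C,
\]
with $C$ independent of $m$ and $\lambda$. So the iterates are bounded in $X^j$, and by induction $r$ is causal.
\end{proof}

For $b>0$, a \emph{solution} of \eqref{state} will mean a solution in $W$ for which $1-2k\dot\psi$ has a positive lower bound. A smooth solution $\psi$ is unique in this class. Indeed, if $\tilde\psi$ is another one, then $u=\tilde\psi-\psi$ satisfies $P_{\tilde\psi}u=q(u,\psi)$, with $\dot a\in L^\infty(L^2)$ and $\beta\in L^\infty(Q)$. After testing with $\dot u$, the terms $\|\dot u\|_{L^4}^2$ and $\|\nabla\dot u\|_{L^2}\|\dot u\|_{L^2}$ are controlled by the damping through Ehrling's and Young's inequalities, as in \cite{MN}. Gronwall's inequality gives $u=0$.

\begin{theorem}\label{th:stable}
Let $s\ge4$. There are $c_0,b_0>0$ such that \eqref{state} has a causal solution for every causal $g$ in each of the following cases.
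\begin{enumerate}
\item[(i)] $\sigma=0$, $b\in[0,1]$, and $\|g\|_{C^{s+2}}\le c_0$.
\item[(ii)] $0<b\le b_0$, $\|g\|_{C^{s+2}}\le c_0$, and $\sup|\sigma g|\le b^{1/3}$.
\item[(iii)] $0<b\le b_0$ and $\|g\|_{C^{s+2}}\le c_0\epsilon_b$.
\end{enumerate}
For excitations $g,\tilde g$ in the same case, the solutions satisfy
\[
\|\psi\|_{X^s}\lesssim\Theta\|g\|_{C^{s+2}},\qquad\|\psi-\tilde\psi\|_{X^1}\lesssim\Theta\|g-\tilde g\|_{C^3},
\]
with $\Theta=1$ in {\rm(i)} and {\rm(ii)}, and $\Theta=b^{-1/13}$ in {\rm(iii)}. In the last case, $\|\psi\|_{X^s}\le b^{1/4}$.
\end{theorem}
\begin{proof}
The function $\phi=-\varrho\chi_0(\varrho)g(y,t)$ satisfies $\partial_n\phi=g$ and
\[
\|\phi\|_{C^{s+2}}+\|\cN(\phi)\|_{X^{s-1}}\lesssim\|g\|_{C^{s+2}}.
\]
We apply Proposition~\ref{prop:corr} with the Neumann condition. In (i) and (ii), a large fixed $\lambda$ is admissible by (A1) and (A3), respectively. In (iii), $\lambda=|\log b|/(13T)$ is admissible by (A3) if $c_0$ and $b_0$ are small. Then $e^{\lambda T}=b^{-1/13}$, and $b^{-1/13}\epsilon_b=o(b^{1/4})$.

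For the difference, let $\tilde\phi$ be the extension of $\tilde g$ and $u=\psi-\tilde\psi-(\phi-\tilde\phi)$. Then $\partial_nu=0$ and $P_\psi u=q(u,\tilde\psi)+O(\|g-\tilde g\|_{C^3})$, so Proposition~\ref{prop:lin} applies.
\end{proof}

\section{Amplified whispering gallery waves}\label{sec:wg}
We now construct approximate solutions that saturate condition (A3).

\begin{asu}\label{asu:geo}
We have $\sigma\ne0$, and $\Gamma\subset\bd$ is a nonempty open set at each point of which some principal curvature is positive. The sign is chosen so that balls have positive curvature.
\end{asu}
A focusing transducer has this property. Every smooth bounded domain has such a set $\Gamma$, for instance around a boundary point farthest from the origin.

Throughout this section, $\mu>0$ is small and
\[
1\le\lambda\le|\log\mu|^2,\qquad b=2\iota\lambda\mu^6,\qquad\iota\in\{0,1\}.
\]
We write $\Ol(\mu^m)$ for a quantity bounded by $C\lambda^C\mu^m$, with $C$ independent of $\lambda$ and $\mu$. The waves will have frequency $\mu^{-3}$ and depend on the stretched variable $X=\varrho/\mu^2$.

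\medskip\noindent\textbf{Rays.}
Fix $(y_*,t_*)\in\Gamma\times(0,T)$. Near $y_*$, choose $\theta_0(y)$ with $|\nabla_y\theta_0|=1$ such that $\nabla_y\theta_0(y_*)$ is a direction of positive curvature. One can take arc length if $l=2$, and the signed distance to a curve if $l=3$. In the metric of the parallel surfaces,
\[
|\mathrm d\theta_0|_\varrho^2=1+\kappa(y)\varrho+O(\varrho^2),
\]
where $\kappa>0$ is twice the normal curvature in the direction $\nabla_y\theta_0$. Let $\omega(y)>0$ be the lowest Neumann eigenvalue of $-\partial_X^2+\kappa X$ on $(0,\infty)$, and put
\[
A_j=-\partial_X^2+j^2(\kappa X-\omega)\quad(j\in\mathbb Z),\qquad V=\partial_t+\nabla_y\theta_0\cdot\nabla_y .
\]
The properties of $A_j$ that we need are collected in Appendix~\ref{app}.

Let $\cK$ be the union of the integral curves of $V$, for $|t-t_*|\le2\tau$, that pass through a small closed ball around $y_*$ at time $t_*$. Taking the ball and $\tau$ small, we can place $\cK$ in any given neighborhood of $(y_*,t_*)$. Let $\chi\in C_c^\infty(t_*-2\tau,t_*+2\tau)$ equal one for $|t-t_*|\le\tau$, and put $\gamma(t)=-(t-t_*)^2$. We also fix a smooth real solution $\alpha_0\not\equiv0$ of
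\[
(V+\tfrac12\Delta_0\theta_0)\alpha_0=0\qquad(|t-t_*|\le2\tau)
\]
supported in $\cK$.

\medskip\noindent\textbf{The background wave.}
Choose $G\in C_c^\infty(\Gamma\times(0,T))$, supported near $(y_*,t_*)$, such that
\begin{equation}\label{G}
\frac{\sigma\kappa G}{2\omega}=\iota+\dot\gamma\qquad\text{near }\cK .
\end{equation}
Let $u_G$ be the causal solution of $\Box_0u_G=0$, $\partial_nu_G=G$. We denote by $\cS$ the class of \emph{slow} functions, that is, real causal functions depending on $(\lambda,\mu)$ all of whose derivatives are $\Ol(1)$. The Neumann problem for $\Box_0$ with slow data has a slow solution.

For every $m\ge5$ there is $\phi_0$ such that
\begin{equation}\label{phi0}
\phi_0\in\lambda\mu^2u_G+\mu^4\cS,\qquad\partial_n\phi_0=\lambda\mu^2G,\qquad\cN(\phi_0)\in\mu^m\cS .
\end{equation}
Indeed, $\phi=\lambda\mu^2u_G$ has residual in $\mu^4\cS$. Adding the solution of $\Box_0v=-\cN(\phi)$, $\partial_nv=0$, leaves the residual $-b\Delta\dot v-B(2\phi+v,v)$. This gains a factor $\mu^2$, and the step can be repeated. We set $L=\Box_b-2B(\phi_0,\cdot)$, so that
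\[
\cN(\phi_0+w)=\cN(\phi_0)+Lw-B(w,w).
\]

\medskip\noindent\textbf{Phase and profiles.}
Near $\cK$, let
\[
\Phi=\mu^{-3}(\theta_0(y)-t)+\mu^{-1}\theta_1(y,t),
\]
where $\theta_1(\cdot,t_*)=0$ and
\begin{equation}\label{eik}
2V\theta_1+2\lambda\big(k\dot u_G-\sigma\nabla_yu_G\cdot\nabla_y\theta_0\big)\big|_{\varrho=0}=-\omega .
\end{equation}
All derivatives of $\theta_1$ are $\Ol(1)$.

A \emph{profile} is a smooth function $Z(y,t,X)$, supported in $\cK\times[0,\infty)$, such that every derivative of $e^{-\lambda\gamma}Z$, multiplied by any power of $X$, is $\Ol(1)$. Derivatives of profiles are profiles, and so are their products, because $\gamma\le0$. Let $\cG_j$ consist of the functions $e^{ij\Phi}Z(y,t,\varrho/\mu^2)$, where $Z$ is a profile vanishing for $\mu^2X\ge\varrho_0$. Multiplication by $\chi_0(\mu^2X)$ changes a profile by an arbitrarily high power of $\mu$ times a profile, and we make this truncation tacitly. Let $\cG_*$ be the class of real finite sums of elements of the $\cG_j$ with $j\ne0$, and let $\cG=\cG_*+\cG_0$.

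On $\cG$, a derivative costs at most $\mu^{-3}$. On $\cG_0$, a time derivative costs no power of $\mu$. Since $B$ is a time derivative, it follows that
\begin{equation}\label{rules}
B(\cG,\cG)\subset\mu^{-9}\cG_*+\mu^{-6}\cG_0,\qquad B(\cS,\cG)\subset\mu^{-6}\cG,\qquad B(\cS,\cS)\subset\cS .
\end{equation}

\begin{lemma}\label{lem:exp}
For $e^{ij\Phi}Z\in\cG_j$, $j\in\mathbb Z$, we have
\[
L(e^{ij\Phi}Z)\in e^{ij\Phi}\big(\mu^{-4}A_jZ-2ij\mu^{-3}T_jZ\big)+\mu^{-2}\cG_j,
\]
where $T_j=V+\frac12\Delta_0\theta_0+\lambda(\sigma G\partial_X+\iota j^2)$.
\end{lemma}
\begin{proof}
We conjugate each term of $L$ by $e^{ij\Phi}$ and expand its coefficients in $\varrho=\mu^2X$. Up to operators that map profiles to $\mu^{-2}$ times profiles, we obtain
\begin{align*}
\Box_0&:\quad\mu^{-4}\big(-\partial_X^2+j^2(\kappa X+2V\theta_1)\big)-2ij\mu^{-3}\big(V+\tfrac12\Delta_0\theta_0\big),\\
-b\Delta\partial_t&:\quad-ij^3b\mu^{-9}=-2ij\mu^{-3}\,\iota\lambda j^2,\\
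-2k\dot\phi_0\partial_t^2&:\quad2\mu^{-4}j^2\lambda k\dot u_G,\\
-2\sigma\nabla\phi_0\cdot\nabla\partial_t&:\quad-2\mu^{-4}j^2\lambda\sigma\nabla_yu_G\cdot\nabla_y\theta_0-2ij\mu^{-3}\lambda\sigma G\partial_X .
\end{align*}
Here $u_G$ is evaluated at $\varrho=0$, where $\partial_\varrho u_G=-G$. The remaining terms $-2k\ddot\phi_0\partial_t-2\sigma\nabla\dot\phi_0\cdot\nabla$ have order $\mu^{-1}$. We add the four lines and use \eqref{eik}.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $j\ne0$ and let $F$ be a profile. There is a profile $Z$ such that
\[
L(e^{ij\Phi}Z)\in\mu^{-3}e^{ij\Phi}F+\mu^{-2}\cG_j,\qquad\partial_XZ|_{X=0}=0\quad\text{for }|t-t_*|\le\tau .
\]
For $j=1$ and $F=0$, one can take $Z=\chi e^{\lambda\gamma}\alpha_0e_1+\mu Z_1$, where $Z_1$ is a profile and $e_1$ is the normalized ground state of $A_1$.
\end{lemma}
\begin{proof}
If $A_j$ with the Neumann condition is invertible, take $Z=\mu A_j^{-1}F$. Otherwise its kernel is spanned by a real function $e_j(y,X)$ with norm one in $L^2(0,\infty)$. We have $\langle\nabla_ye_j,e_j\rangle=0$ and, by \eqref{e0},
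\[
\langle\partial_Xe_j,e_j\rangle=-\tfrac12e_j(y,0)^2=-\frac{\kappa}{2\omega}.
\]
This number does not depend on $j$. Together with \eqref{G}, it gives, for $\alpha=\alpha(y,t)$,
\[
\langle T_j(e^{\lambda\gamma}\alpha e_j),e_j\rangle=e^{\lambda\gamma}\big(V+\tfrac12\Delta_0\theta_0+\iota\lambda(j^2-1)\big)\alpha .
\]
We choose $\alpha$ so that this equals $-\langle F,e_j\rangle/(2ij)$, with $\alpha=0$ at $t=t_*-2\tau$. The constant $\iota\lambda(j^2-1)$ is nonnegative, so Duhamel's formula along the rays shows that all derivatives of $\alpha$ are $\Ol(1)$. For $j=1$ and $F=0$, we take $\alpha=\alpha_0$ instead.

The profile $H=F+2ijT_j(\chi e^{\lambda\gamma}\alpha e_j)$ is orthogonal to $e_j$ for $|t-t_*|\le\tau$. By Appendix~\ref{app}, there is a profile $Z_1$ with $A_jZ_1=H$ and $\partial_XZ_1|_{X=0}=\langle H,e_j\rangle/e_j(y,0)$. By Lemma~\ref{lem:exp}, $Z=\chi e^{\lambda\gamma}\alpha e_j+\mu Z_1$ has the required properties.
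\end{proof}

Thus the wave is launched and later absorbed through the boundary data, at times when its amplitude carries the small factor $e^{-\lambda\tau^2}$. We next include the nonlinear interactions.

\begin{proposition}\label{prop:app}
Let $m\ge5$ and let $\phi_0$ satisfy \eqref{phi0}. There is $\phi_1=\phi_0+v+z$ with $\cN(\phi_1)\in\mu^m(\cS+\cG)$ and
\begin{equation}\label{form}
v\in\mu^{10}\cS,\qquad z\in2\mu^7\chi e^{\lambda\gamma}\alpha_0e_1\cos\Phi+\mu^8\cG_*+\mu^{12}\cG_0 .
\end{equation}
The function $\tilde g=\partial_n(\phi_1-\phi_0)$ is supported in $\cK$, and for every $N$,
\begin{equation}\label{seed}
\|\tilde g\|_{C^N}=e^{-\lambda\tau^2}\Ol(\mu^{5-3N}).
\end{equation}
Furthermore, for small $\mu$,
\begin{equation}\label{sizes}
\|\phi_1\|_{C^j}=\Ol(\mu^{7-3j})\quad(j\ge2),\qquad\|\phi_1(t_*)\|_{H^3(\Omega)}\gtrsim\mu^{-1}.
\end{equation}
\end{proposition}
\begin{proof}
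By induction on $\ell\ge5$, we construct $w=v+z$ of the form \eqref{form} such that
\begin{equation}\label{ind}
Lw-B(w,w)=R_*+R_0+R_{\mathrm s}\in\mu^\ell\cG_*+\mu^{\ell+3}\cG_0+\mu^{\ell+5}\cS,
\end{equation}
and such that $\partial_nw$ is the trace of an element of $\mu^5\cG_*$ and vanishes for $|t-t_*|\le\tau$.

For $\ell=5$, take $v=0$ and $z=2\mu^7\operatorname{Re}(e^{i\Phi}Z)$, with the special profile of Lemma~\ref{lem:solve}. Then $Lz\in\mu^5\cG_*$, and $B(z,z)\in\mu^5\cG_*+\mu^8\cG_0$ by \eqref{rules}.

Given \eqref{ind}, we add three corrections. First, we apply Lemma~\ref{lem:solve} to each harmonic $j>0$ of $-R_*$ and add the complex conjugates. This gives $z_*\in\mu^{\ell+3}\cG_*$ with $Lz_*+R_*\in\mu^{\ell+1}\cG_*$. Second, we write $R_0=\mu^{\ell+3}F$ and set
\[
z_0=\mu^{\ell+7}\int_X^\infty(X'-X)F(y,t,X')\dd X'\in\mu^{\ell+7}\cG_0 .
\]
By Lemma~\ref{lem:exp}, $Lz_0+R_0\in\mu^{\ell+5}\cG_0$. Third, we solve $\Box_0v_0=-R_{\mathrm s}$ with $\partial_nv_0=-\partial_nz_0$. Then $v_0\in\mu^{\ell+5}\cS$ and $Lv_0+R_{\mathrm s}\in\mu^{\ell+7}\cS$.

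With $w_0=z_*+z_0+v_0$, the rules \eqref{rules} give
\[
B(2w+w_0,w_0)\in\mu^{\ell+1}\cG_*+\mu^{\ell+4}\cG_0+\mu^{\ell+15}\cS .
\]
Hence $w+w_0$ satisfies \eqref{ind} with $\ell+1$. It still has the form \eqref{form}, and $\partial_nw_0=\partial_nz_*$. This completes the induction, which we stop at $\ell=m$.

On the support of $\tilde g$ we have $\gamma\le-\tau^2$, which gives \eqref{seed}. The $C^j$ bounds follow from \eqref{form}. Finally, at $t=t_*$,
\[
(\nabla_y\theta_0\cdot\nabla_y)^3z\in2\mu^{-2}\alpha_0e_1\sin\Phi+\mu^{-1}\cG .
\]
Since $\mathrm d\varrho=\mu^2\mathrm dX$ and $\sin^2\Phi$ averages to $\frac12$, the first term has $L^2(\Omega)$ norm $\asymp\mu^{-1}$. The second has norm $\Ol(1)$, and the slow part of $\phi_1$ is bounded in $H^3$.
\end{proof}

\section{Instability above the threshold}\label{sec:inst}
\begin{theorem}\label{th:unstable}
Let Assumption~\ref{asu:geo} hold and let $N,K\ge1$ be integers. There are $C,b_0>0$ such that, for $0<b\le b_0$, there exist $g_0,g_1\in C_c^\infty(\Gamma\times(0,T))$ with
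\[
\|g_0\|_{C^N}+\|g_1\|_{C^N}\le C\epsilon_b,\qquad\|g_1-g_0\|_{C^N}\le b^K,
\]
for which \eqref{state} has causal solutions $\psi_0,\psi_1$ satisfying
\[
\|\psi_0\|_{X^4}\le C\epsilon_b,\qquad\|\psi_1\|_{C^2}\le b^{1/7},\qquad\|\psi_1\|_{L^\infty(H^3)}\ge b^{-1/6}.
\]
\end{theorem}
\begin{proof}
We use Section~\ref{sec:wg} with
\[
\iota=1,\qquad\lambda=(N+K)\tau^{-2}|\log b|,\qquad\mu=\Big(\frac b{2\lambda}\Big)^{1/6},
\]
and set $g_i=\partial_n\phi_i$. Then $g_0=\lambda\mu^2G$, where $\lambda\mu^2=2^{-1/3}b^{1/3}\lambda^{2/3}\asymp\epsilon_b$. Since $e^{-\lambda\tau^2}=b^{N+K}$, estimate \eqref{seed} gives $\|g_1-g_0\|_{C^N}\le b^K$ for any fixed $m$ and small $b$.

It follows that $\sup|\sigma g_i|\le C\epsilon_b$ with $C$ independent of $m$. By (A3), a weight $\lambda'=C'|\log b|$ is therefore admissible, with $C'$ independent of $m$. We apply Proposition~\ref{prop:corr} to $\phi_i$ with this weight, the Neumann condition, and $s=4$. We have $\|\phi_i\|_{C^2}=\Ol(\mu)$, $A=\Ol(\mu^{-8})$, and $\|\cN(\phi_i)\|_{X^3}=\Ol(\mu^{m-9})$. Thus $\eta'=b^{-C'T}\Ol(\mu^{m-33})$. We now fix $m$ large and then $b_0$ small. This yields solutions with $\partial_n\psi_i=g_i$ and
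\begin{equation}\label{close}
\|\psi_i-\phi_i\|_{X^4}\le\mu^{12}.
\end{equation}
The stated bounds follow from \eqref{phi0}, \eqref{sizes}, and $\mu^{-1}=(2\lambda)^{1/6}b^{-1/6}$.
\end{proof}

\begin{corollary}\label{cor}
Let $\Omega\subset\R^l$, $l\in\{2,3\}$, be any smooth bounded domain, let $T>0$, and let $N\ge6$. Then \eqref{main} holds for all sufficiently small $b>0$.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{th:stable}(i) and (iii) with $s=4$. The upper bound follows from Theorem~\ref{th:unstable}, since $\psi_1$ is the only solution with excitation $g_1$.
\end{proof}

\subsection{The lossless equation}
For $b=0$, Proposition~\ref{prop:corr} is not available with the Neumann condition. However, every solution of the equation solves \eqref{state} with its own normal derivative as the excitation. We can therefore make the correction with the Dirichlet condition.

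\begin{theorem}\label{th:inviscid}
Let $b=0$ and $\sigma\ne0$, and let $\Omega\subset\R^l$, $l\in\{2,3\}$, be any smooth bounded domain. There are causal solutions $\psi_N$ of \eqref{state} on $[0,T]$, with excitations $g_N$, and times $t_N\in(0,1/N)$, such that for all $N\ge1$,
\[
\|g_N\|_{C^N}+\|\psi_N\|_{C^2}\le\frac1N,\qquad\|\psi_N(t_N)\|_{H^3(\Omega)}\ge N .
\]
Hence there is no time interval on which smooth solutions depend continuously on the excitation at $g=0$, from $C^\infty$ to $L^\infty(H^3)$.
\end{theorem}
\begin{proof}
Fix $N$. We use Section~\ref{sec:wg} with $t_N=t_*<\min(T,1/N)$, $\iota=0$, and $\lambda=|\log\mu|^2$. Then $e^{-\lambda\tau^2}$ decays faster than any power of $\mu$. By \eqref{phi0} and \eqref{seed}, $\|\partial_n\phi_1\|_{C^N}\to0$ as $\mu\to0$.

We apply Proposition~\ref{prop:corr} to $\phi_1$ with the Dirichlet condition, $s=N+3$, and the fixed weight $\lambda_s$. Here $A=\Ol(\mu^{-3s})$ and $\|\cN(\phi_1)\|_{X^{s-1}}=\Ol(\mu^{m-3s})$. For $m=3s^2+1$, we obtain a solution $\psi_N=\phi_1+r$ with $\|r\|_{X^s}=\Ol(\mu)$. In particular, $\|\partial_nr\|_{C^N}\to0$. By \eqref{sizes}, it suffices to take $\mu$ small and $g_N=\partial_n\psi_N$.
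\end{proof}

\section{Sensitivity of the tracking cost}\label{sec:shape}
The amplified wave stays near the boundary, but its mean pressure radiates into the domain. We show that this is detected by the objective considered in \cite{MN},
\[
J(\psi)=\frac12\int_D(\psi-\psi_D)^2\dd x\dd t,\qquad D=D_S\times(t_0,t_1)\subset Q,
\]
where the focal region $D_S$ is open and $\overline{D_S}\subset\Omega$.

\begin{asu}\label{asu:target}
We have $k+\sigma\ne0$ and $\psi_D\in C_c^\infty(D)$. The solution of
\[
\Box_0p=\psi_D,\qquad\partial_np=0,\qquad p(T)=\dot p(T)=0
\]
does not vanish identically on $\Gamma\times(0,T)$.
\end{asu}
In our scaling, $k+\sigma$ is the coefficient of nonlinearity of the medium, up to a positive factor. Green's formula gives $\int_Du_G\psi_D=\int_\Sigma pG$ for every causal $G$. The condition on $p$ thus says that the target is not orthogonal to all linear waves that $\Gamma$ can emit.

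To compare different domains, we let the excitation be the restriction of one function $g$ given on a hold-all domain $U\supset\overline\Omega$. We write $J(\Omega')$ for the cost of the resulting state on $\Omega'$.

\begin{theorem}\label{th:shape}
Let Assumptions~\ref{asu:geo} and \ref{asu:target} hold, and let $N\ge1$ and $K\ge3$ be integers. There are $C,b_0>0$ and a unit vector $h$ such that the following holds for $0<b\le b_0$.
\begin{enumerate}
\item[(i)] The excitations in Theorem~\ref{th:unstable}, which differ by at most $b^K$ in $C^N$, can be chosen so that $|J(\psi_1)-J(\psi_0)|\ge2b^2$.
\item[(ii)] Let $d=b^K$ and $\Omega_d=\Omega+dh$. There is $g\in C_c^\infty(U\times(0,T))$ with $\|g\|_{C^N}\le C\epsilon_b$ such that \eqref{state} has smooth solutions on $\Omega$ and $\Omega_d$, and
\[
\frac{|J(\Omega_d)-J(\Omega)|}{d}\ge b^{2-K}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
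\textbf{The radiated field.} The function $p$ is smooth and vanishes near $t=T$. By Assumption~\ref{asu:target}, there is $(y_*,t_*)\in\Gamma\times(0,T)$ with $\dot p(y_*,t_*)\ne0$. We carry out the proof of Theorem~\ref{th:unstable} at this point, with $m\ge12$ and with $\cK$ so small that $\dot p\ne0$ on $\cK$. For $w=\phi_1-\phi_0=v+z$, Green's formula gives
\[
\int_Dw\psi_D=\int_Qp\,\Box_0w+\int_\Sigma p\,\tilde g .
\]
The last term is $O(b^K)$. By \eqref{phi0} and \eqref{form},
\begin{align*}
\Box_0w-B(z,z)&=b\Delta\dot w+2B(\phi_0,w)+B(v,v+2z)+\cN(\phi_1)-\cN(\phi_0)\\
&\in\cG_*+\mu^{12}(\cS+\cG_0).
\end{align*}
Elements of $\cG_*$ integrate against smooth functions to $O(\mu^j)$ for every $j$. This follows by integration by parts in time, since $\dot\Phi=-\mu^{-3}(1-\mu^2\dot\theta_1)$. Moreover, $B(z,z)$ is the time derivative of
\[
k\dot z^2+\sigma|\nabla z|^2\in2(k+\sigma)\mu^8\chi^2e^{2\lambda\gamma}\alpha_0^2e_1^2+\mu^8\cG_*+\mu^9\cG_0 .
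\]
Integrating by parts in time and then integrating in $\varrho=\mu^2X$, we find
\[
\int_Dw\psi_D=-2(k+\sigma)\mu^{10}\int_\Sigma\dot p\,\chi^2e^{2\lambda\gamma}\alpha_0^2+\Ol(\mu^{11}).
\]
The integral on the right has modulus $\gtrsim\lambda^{-1/2}$. On $D$ we have $\psi_0=\Ol(\mu^2)$ and $\psi_1-\psi_0=\Ol(\mu^{10})$, by \eqref{form} and \eqref{close}. Therefore,
\[
|J(\psi_1)-J(\psi_0)|=\Big|\int_Dw\psi_D\Big|+\Ol(\mu^{12})\gtrsim\lambda^{-1/2}\mu^{10}.
\]
Since $b^2=4\lambda^2\mu^{12}$, this proves (i).

\smallskip\noindent\textbf{Moving the boundary.}
Let $h=n(y_*)$. The map $(y,\varsigma)\mapsto y+\varsigma h$, for $y\in\bd$ near $y_*$ and $|\varsigma|<2\varsigma_0$, gives coordinates in which $\bd$ is $\{\varsigma=0\}$. We take $g_0,g_1$ from (i), with $K+1$ in place of $K$ and with supports in this chart. Let $\zeta\in C_c^\infty(-\varsigma_0,\varsigma_0)$ equal one near $0$, and set
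\[
g(y+\varsigma h,t)=\zeta(\varsigma)\Big(g_0+\frac\varsigma d\,(g_1-g_0)\Big)(y,t).
\]
Then $\|g\|_{C^N}\lesssim\epsilon_b+b$. The restriction of $g$ to $\bd$ is $g_0$, and its restriction to $\bd_d$ is the translate of $g_1$. The two states are thus $\psi_0$ and $\psi_1(\cdot-dh,\cdot)$. Since $\psi_1$ is bounded in $C^1$, we have $J(\Omega_d)=J(\psi_1)+O(d)$, and (ii) follows from (i).
\end{proof}

In contrast, suppose that $\|g\|_{C^6}\le c\,\epsilon_b$ with $c$ small, or that $\sigma=0$ and $\|g\|_{C^6}\le c$. A translation by $dh$ changes the boundary data by $O(d\|g\|_{C^4})$ in $C^3$. By Theorem~\ref{th:stable}, the same difference quotients are then bounded uniformly for small $b$.

\section*{Conclusion and outlook}
Under Neumann excitation, the Westervelt and Kuznetsov equations behave differently in weakly absorbing media. The first has a small-data theory that is uniform in $b$. For the second, the admissible amplitude has the exact order $b^{1/3}|\log b|^{2/3}$, and the lossless problem is ill-posed. In particular, the bounds behind the shape calculus of \cite{MN} cannot be made uniform in $b$ when $\sigma\ne0$.

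The unstable solutions constructed here are smooth and remain small in $C^2$, so we make no claim about blow-up. The excitations depend on $b$, and Theorem~\ref{th:shape}(ii) uses the variation of $g$ across the boundary. It remains open whether a deformation alone can trigger the instability when the excitation moves with the boundary. We also expect larger thresholds when the excitation is confined to a flat or defocusing part of the boundary.

\appendix
\section{Properties of the Airy operators}\label{app}
Let $j\ne0$. The substitution $Y=\kappa^{1/3}X$ turns $A_j$ into $\kappa^{2/3}\hat A_j$, where $\hat A_j=-\partial_Y^2+j^2(Y-\omega_1)$ and $\omega_1=\omega\kappa^{-2/3}$ is a constant. Namely, $-\omega_1$ is the first zero of $\operatorname{Ai}'$. Thus $\hat A_j$ does not depend on $(y,t)$.

With the Neumann condition, $\hat A_j$ is self-adjoint on $L^2(0,\infty)$ with compact resolvent, and its kernel has dimension at most one. If $\hat A_jZ$ is a Schwartz function on $[0,\infty)$, then so is $Z$. To see this, test with $\min(1+Y,R)^{2m}\overline Z$, let $R\to\infty$, argue by induction on $m$, and use the equation for the higher derivatives. These estimates also show that the inverse of $\hat A_j$ on the orthogonal complement of its kernel is continuous on Schwartz functions. It commutes with derivatives in $(y,t)$ and with the weight $e^{\lambda\gamma}$. Hence the corresponding inverse $A_j^{-1}$ maps profiles to profiles.

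Suppose that $e_j$ is a real normalized element of the kernel of $A_j$. Multiplying $A_je_j=0$ by $2\partial_Xe_j$ and integrating gives
\begin{equation}\label{e0}
e_j(y,0)^2=\kappa/\omega .
\end{equation}
Fix $Z_0\in C_c^\infty([0,\infty))$ with $Z_0'(0)=1$. Green's formula gives $\langle A_jZ_0,e_j\rangle=e_j(y,0)$. For a profile $H$, let $c_H=\langle H,e_j\rangle/e_j(y,0)$. Then $H-c_HA_jZ_0$ is orthogonal to $e_j$, and
\[
Z=c_HZ_0+A_j^{-1}(H-c_HA_jZ_0)
\]
is a profile with $A_jZ=H$ and $\partial_XZ|_{X=0}=c_H$.

\begin{thebibliography}{99}
\bibitem{BB} V.~M. Babi\v c and V.~S. Buldyrev, \emph{Short-Wavelength Diffraction Theory: Asymptotic Methods}, Springer, 1991.
\bibitem{BGM} J. Bedrossian, P. Germain, and N. Masmoudi, On the stability threshold for the 3D Couette flow in Sobolev regularity, \emph{Ann. of Math.} 185 (2017), 541--608.
\bibitem{CGW} J.-F. Coulombel, O. Gu\`es, and M. Williams, Semilinear geometric optics with boundary amplification, \emph{Anal. PDE} 7 (2014), 551--625.
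\bibitem{Es} G. Eskin, Well-posedness and propagation of singularities for initial boundary value problem for second order hyperbolic equation with general boundary condition, \emph{S\'eminaire Goulaouic--Schwartz} (1979--1980), exp. no.~2.
\bibitem{Ev} L.~C. Evans, \emph{Partial Differential Equations}, 2nd ed., AMS, 2010.
\bibitem{Gr} E. Grenier, On the nonlinear instability of Euler and Prandtl equations, \emph{Comm. Pure Appl. Math.} 53 (2000), 1067--1091.
\bibitem{Ik} M. Ikawa, On the mixed problems for the wave equation in an interior domain. II, \emph{Osaka J. Math.} 17 (1980), 253--279.
\bibitem{KL} B. Kaltenbacher and I. Lasiecka, Well-posedness of the Westervelt and the Kuznetsov equation with nonhomogeneous Neumann boundary conditions, \emph{Discrete Contin. Dyn. Syst.}, Supplement 2011, 763--773.
\bibitem{KN} B. Kaltenbacher and V. Nikoli\'c, Parabolic approximation of quasilinear wave equations with applications in nonlinear acoustics, \emph{SIAM J. Math. Anal.} 54 (2022), 1593--1622.
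\bibitem{KP} B. Kaltenbacher and G. Peichl, The shape derivative for an optimization problem in lithotripsy, \emph{Evol. Equ. Control Theory} 5 (2016), 399--429.
\bibitem{MA} A. Majda and M. Artola, Nonlinear geometric optics for hyperbolic mixed problems, in \emph{Analyse math\'ematique et applications}, Gauthier-Villars, 1988, 319--356.
\bibitem{MN} M. Meliani and V. Nikoli\'c, Analysis of general shape optimization problems in nonlinear acoustics, arXiv:2108.08652.
\bibitem{NS} V. Nikoli\'c and B. Said-Houari, Optimal Neumann boundary and distributed control of the Westervelt equation with time-fractional attenuation, arXiv:2511.15382.
\bibitem{Ray} Lord Rayleigh, The problem of the whispering gallery, \emph{Philos. Mag.} 20 (1910), 1001--1004.
\bibitem{Ta} D. Tataru, On the regularity of boundary traces for the wave equation, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 26 (1998), 185--206.
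\end{thebibliography}
\end{document}
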